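# Safe Action Model Learning with Nested Stochastic and Conditional Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning languages describe a stochastic action by nesting conjunctions, random choices and conditions. Earlier guarantees for learning such actions safely cover either independent effects on the fluents or a single random choice among a few outcomes. We prove safety and approximate completeness, from polynomially many trajectories, for effects of arbitrary nesting depth. We assume that each literal is an effect in a bounded number of places, that conditions have bounded width, and that no execution assigns a fluent twice. The dependence on the expected trajectory length $L$ and the accuracy $\epsilon$ improves from $L^3/\epsilon^6$ to $L^2/\epsilon^3$, which is optimal for this class up to logarithmic factors. The general learner uses an NP oracle, and we show that producing its form of output is NP-hard. For conjunctions of any number of small probabilistic blocks, which include both earlier classes, we learn a state-dependent model in polynomial time.

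**Keywords:** action model learning; PPDDL; bounded-read formulas; low-order marginals

## 1. Introduction

A planner needs to know when each action may be taken and what the action does. In PPDDL (Younes and Littman, 2004), the second part is an expression built from `and`, `probabilistic` and `when`. Writing these expressions by hand is difficult, so we would like to learn them from demonstrations. Safe learning (Stern and Juba, 2017) requires that the learned model permit an action only where it predicts the action accurately, while still permitting enough to match the demonstrator. The obstacle is that an effect is invisible when its literal is already true. Each transition thus reveals only part of the outcome, and a new state may expose a combination of effects that was never observed together.

Two stochastic fragments have been treated. Juba and Stern (2022) assume that the fluents change independently. Deng and Juba (2026) assume that the effect is one `probabilistic` block with a constant number $r$ of outcomes, and they leave conditional effects open.

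Simple actions escape both fragments. Suppose a truck carries many crates, and during a drive each crate independently stays put, shifts, or falls and breaks. The fluents are correlated, and there are exponentially many outcomes. Suppose further that the road is rough with some probability, which changes the odds for all crates, and that only unstrapped crates can fall. Now the effect is also nested and conditional. Yet each literal appears in it only a few times. We show that this is the property that makes safe learning possible.

**Contributions.** Let $n$ be the number of fluents and $A$ the set of actions. Let $k$ bound the number of occurrences of a literal in an effect, and let $w$ bound the width of the conditions.

*First*, we show that marginals of constant order determine such an effect, and that errors in them grow by only a polynomial factor, whatever the depth (Theorem 1). *Second*, we derive safety and approximate completeness for the whole class (Theorems 6 and 7). *Third*, we give a polynomial-time algorithm, without semidefinite programming, for conjunctions of small blocks. The table compares the bounds for fixed $r,k,w$, omitting logarithmic factors.

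| | Effects | Trajectories |
|---|---|---|
| Deng and Juba (2026) | one block, $r$ outcomes | $\lvert A\rvert\, n^{2\log r+1}L^3/\epsilon^6$ |
| Here, polynomial time | any number of blocks, $r$ outcomes each | $\lvert A\rvert\, n^{\lfloor\log_2 r\rfloor+3}L^2/\epsilon^3$ |
| Here, NP oracle | any nesting, with conditions | $\lvert A\rvert\, n^{(w+1)k^{O(\log k)}}L^2/\epsilon^3$ |

Part of the gain in $\epsilon$ comes from having the planner pay a small cost per step; Section 5 separates the two sources of gain. *Finally*, we show that the factor $|A|L^2/\epsilon^3$ is necessary, that the exponent of $n$ must grow with $k$, and that the oracle cannot simply be removed (Theorem 8 and Proposition 9).

**Related work.** We take from Deng and Juba (2026) the plan of estimating low-order statistics and adding a precondition clause for each statistic that is missing. Mordoch et al. (2024) safely learn deterministic conditional effects with $k=1$, and show that the sample size must be exponential in the width.

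In a fixed state, our effects are tree-shaped sum-product networks (Poon and Domingos, 2011). Aden-Ali and Ashtiani (2020) bound the sample complexity of such networks given complete samples, which we do not have. Chen and Moitra (2019) prove robust identifiability from low-order moments for mixtures of product distributions, a shallow special case.

The closest relatives of Theorem 1 are the identity tests for sums of read-once formulas (Shpilka and Volkovich, 2015) and for multilinear bounded-read formulas (Anderson et al., 2011). From the latter we borrow the idea of fragmenting a formula so as to halve its read. Those results are exact and do not control estimation error. We control it by removing a constant fraction of the variables at each step, at a constant cost in the $\ell_1$ norm.

## 2. Preliminaries

We describe the learning problem, and then the algebraic view of effects on which the analysis rests. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $P|_S$ is the marginal of $P$ on $S$.

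### 2.1. The learning problem

A state assigns Boolean values to a set $F$ of $n$ fluents. The true model $M^*$ gives each action $a\in A$ a precondition, which is a conjunction of literals, and an effect $E_a^*$. An *effect* is a tree whose leaves are literals or are empty, with three kinds of internal node:

- An `and` node executes all its children.
- A `probabilistic` node executes one child, chosen independently of all other choices according to given positive probabilities.
- A `when` node executes its child if a given conjunction of literals holds in the pre-state.

The literals reached become true, and the other fluents keep their values.

**Definition.** A *$(k,w)$-effect* is an effect in which

1. each literal labels at most $k$ leaves;
2. the conditions above any one leaf mention at most $w$ fluents in total; and
3. no execution, from any state, reaches two leaves on the same fluent.

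Occurrences in conditions do not count towards $k$. A block with $r$ outcomes is an $(r,0)$-effect, and independent effects on the fluents have $k=1$.

Let $P_s^E$ be the law of the *change vector* in $\{0,1\}^F$, which marks the fluents that $E$ changes from state $s$. A $(k,w)$-effect is *$r$-flat* if every $P_s^E$ is a product, over some partition of $F$, of distributions with at most $r$ atoms each. Both earlier stochastic classes are flat.

For $S\subseteq F$, consider the leaves whose literal is on a fluent of $S$ and is false in $s$. Let $J_s^E(S)$ consist of $S$ and the fluents in the conditions above these leaves. Then

$$|J_s^E(S)\setminus S|\le kw|S|,\qquad P^E_{s'}|_S=P^E_s|_S\ \text{ whenever $s'$ agrees with $s$ on } J_s^E(S). \tag{1}$$

A *problem* consists of a start state and a goal, which is a partial assignment. Policies may be randomized and history-dependent. They may stop at any time, and they stop at the goal. A *demonstration* is produced by drawing a problem and a policy from an arbitrary fixed distribution and running the policy in $M^*$, using only applicable actions. Demonstrations have expected length at most $L\ge1$ and reach the goal with probability $p$.

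The learner receives $m$ independent demonstrations, the bounds $k,w,L$ (and $r$ in the flat case), and $\epsilon,\delta\in(0,1)$. It outputs a model $M$. A policy is *legal* if it takes only actions that $M$ permits. We want both of the following to hold with probability $1-\delta$.

1. *Safety.* Whatever $M$ permits is applicable in $M^*$. For every start state and every legal policy of at most $L$ steps, the trajectory laws in $M$ and $M^*$ are within $\epsilon$ in total variation.
2. *Approximate completeness.* There are legal policies that solve a fresh problem in $M^*$ with overall probability at least $p-\epsilon$.

### 2.2. Generating polynomials

Consider binary trees with $+$ and $\times$ gates, whose leaves are nonnegative constants or variables $z_i$, $i\in V$. The *scope* $\mathrm{sc}(v)$ of a node is the set of variables in its subtree. Such a tree is a *$k$-formula* if each variable labels at most $k$ leaves and the children of each $\times$ gate have disjoint scopes.

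We identify a signed measure $\mu$ on $\{0,1\}^V$ with the polynomial $\sum_x\mu(x)\prod_i z_i^{x_i}$. For a $(k,w)$-effect $E$, the law $P_s^E$ is computed by a $k$-formula. To obtain it, resolve the conditions in $s$, and replace each literal by its fluent's variable if it is false in $s$. Replace all other leaves and all disabled branches by $1$. Then read `and` as a product and `probabilistic` as a convex combination. Requirement 3 gives the disjoint scopes.

Marginalizing a variable amounts to substituting $1$ for it, so marginals of $k$-formulas are $k$-formulas.

### 2.3. Robust identifiability

Define the constants

$$h=\lfloor\log_2k\rfloor+1,\qquad t_k=2\cdot3^h,\qquad R=2kt_k^2,\qquad d_k=2(40R^2)^{h+1}.$$

As $k$ grows, $t_k$ is polynomial in $k$ and $d_k=k^{O(\log k)}$.

**Theorem 1** *If distributions $P$ and $Q$ on $\{0,1\}^n$ are computed by $k$-formulas, then*

$$\|P-Q\|\le n^{t_kd_k}\max_{|S|\le d_k}\big\|P|_S-Q|_S\big\|.$$

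The two formulas may have unrelated shapes, and their probabilities need not be separated or bounded away from zero.

The proof is in Appendix A, but its idea is visible when $P$ and $Q$ are product distributions. Let $\Pi_1$ redraw the first half of the coordinates from $P$, and let $\Pi_2$ redraw the second half from $Q$. Then $(I-\Pi_1)(I-\Pi_2)(P-Q)=0$, which expresses $P-Q$ through marginals on half as many coordinates. We construct such an identity for any two $k$-formulas.

## 3. Overview of the Approach

The learner has two parameters, an order $d$ and an error amplification factor $K$.

- In the *general case*, $d=d_k$ and $K=n^{t_kd_k}$.
- In the *flat case*, $d=\lfloor\log_2r\rfloor+1$ and $K=O_r(n)$, with the constant fixed in Lemma 5.

In both cases we put

$$\xi=\frac{\epsilon}{4L},\qquad \eta=\frac{\xi}{3K},\qquad \ell=\min\{n,\ d(1+2kw)\},$$

$$C=|A|(2n)^\ell,\qquad N=\left\lceil\frac{2\cdot4^\ell}{\eta^2}\ln\frac{2^{\ell+2}C}{\delta}\right\rceil .$$

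### 3.1. Learning preconditions

A *context* $(a,\sigma)$ consists of an action and an assignment $\sigma$ to a set $F_\sigma$ of $\ell$ fluents. There are at most $C$ contexts. A transition *matches* $(a,\sigma)$ if it takes $a$ in a state that agrees with $\sigma$. The context is *covered* if at least $N$ transitions in the data match it.

The learned precondition of $a$ contains the clause $\neg\sigma$ for every uncovered context $(a,\sigma)$. Thus $a$ is permitted in $s$ exactly when every context of $a$ that agrees with $s$ is covered.

### 3.2. Learning effects

For a covered context, let $s_1,\dots,s_N$ be the pre-states of its first $N$ matching transitions. Let $\hat P_{a,\sigma}$ be the empirical law of their change vectors on $F_\sigma$. An effect $E$ predicts this law to be

$$\bar P^E_{a,\sigma}=\frac1N\sum_{i=1}^N P^E_{s_i}\big|_{F_\sigma}.$$

**Lemma 2** *If $m\ge4CN/\epsilon$, then with probability at least $1-\delta$:*

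1. *$\|\hat P_{a,\sigma}-\bar P^{E_a^*}_{a,\sigma}\|\le\eta$ for every covered context; and*
2. *a fresh demonstration takes a forbidden action with probability at most $\epsilon/2$.*

The proof is in Appendix B. It remains to turn the local estimates into full transition laws.

## 4. Effects Algorithm

Throughout this section we assume that item 1 of Lemma 2 holds.

> **Algorithm 1: Learning the effect of an action $a$**
>
> 1. Compute $\hat P_{a,\sigma}$ for every covered context of $a$.
> 2. *General case.* Find a $(k,w)$-effect $E$, of the size given in the proof of Lemma 3, such that $\|\hat P_{a,\sigma}-\bar P^E_{a,\sigma}\|\le2\eta$ for every covered context. Output $E$. If there is none, forbid $a$ everywhere.
> 3. *Flat case.* Store the estimates. Given a state in which $a$ is permitted, compute its transition law by Lemma 5.

### 4.1. Fitting a nested effect

**Lemma 3** *For fixed $k$ and $w$, Step 2 finds an effect $E$ in polynomial time with an NP oracle. In every state $s$ where $a$ is permitted, $\|P_s^E-P_s^{E_a^*}\|\le\xi$.*

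**Proof** We first exhibit a short solution. In $E_a^*$, replace each subtree without a literal leaf by an empty leaf, and make all nodes at most binary. Collapse each chain of nodes with only one nonempty child into one `when` node and one `probabilistic` node. The result is an equivalent $(k,w)$-effect with $O(kn)$ nodes. Round its probabilities to $O(\log(kn/\eta))$ bits, dropping branches whose probability becomes zero. This changes every transition law by at most $\eta$, so the rounded effect passes the test in Step 2.

A candidate of this size can be checked in polynomial time. Its marginals on $\ell$ fluents are computed bottom-up. Requirement 3 says that if two leaves on the same fluent have an `and` as their lowest common ancestor, then the conditions above them are jointly contradictory. Step 2 is therefore an NP search problem.

Now let $E$ be any solution, let $a$ be permitted in $s$, and let $|S|\le d$. By (1), the set $J_s^E(S)\cup J_s^{E_a^*}(S)$ has at most $\ell$ fluents. Choose a context $(a,\sigma)$ that agrees with $s$ and includes all of them. This context is covered, and (1) gives

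$$\bar P^E_{a,\sigma}\big|_S=P^E_s\big|_S,\qquad \bar P^{E_a^*}_{a,\sigma}\big|_S=P^{E_a^*}_s\big|_S .$$

These two marginals are within $2\eta+\eta$ of each other. Theorem 1 bounds the full distance by $3\eta K=\xi$. ■

### 4.2. Assembling independent blocks

In this subsection $d=\lfloor\log_2r\rfloor+1$, so $d\le r<2^d$. The first lemma is a quantitative form of the neighborliness of marginal polytopes (Kahle, 2010).

**Lemma 4** *Let $P$ and $Q$ be distributions on $\{0,1\}^B$, where $P$ has at most $r$ atoms. If $\|P|_S-Q|_S\|\le\zeta$ whenever $|S|\le d$, then $\|P-Q\|\le2^{O(r^2)}|B|\zeta$.*

**Proof** Let $\zeta_j$ be the largest distance between the marginals on at most $j$ coordinates. Take $|S|=j>d$ and put $\nu=Q|_S-P|_S$. Neighbors $x,x'$ in the cube satisfy $|\nu(x)+\nu(x')|\le\zeta_{j-1}$. Hence any two values of $(-1)^{|x|}\nu(x)$ differ by at most $j\zeta_{j-1}$.

Each parity class has $2^{j-1}>r$ points, so it contains a point where $P|_S$ vanishes and thus $\nu\ge0$. So $(-1)^{|x|}\nu(x)$ takes both a nonnegative and a nonpositive value. It follows that $\zeta_j\le j2^j\zeta_{j-1}$, and therefore $\zeta_r\le2^{O(r^2)}\zeta$.

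Greedily choose a set $T$ of at most $r-1$ coordinates that distinguishes the atoms of $P$. There is a map $\phi$ such that $X=\phi(X_T)$ always holds under $P$. Under $Q$, each coordinate of this equation fails with probability at most $\zeta_r$. Thus $\|P-Q\|\le(2|B|+1)\zeta_r$. ■

**Lemma 5** *Fix $r,k,w$, and let $E_a^*$ be $r$-flat. Given a state $s$ where $a$ is permitted, we can compute in polynomial time a product $Q$ of distributions with at most $r$ atoms each, such that $\|Q-P_s^{E_a^*}\|\le3\eta K=\xi$, where $K=O_r(n)$.*

**Proof** Write $P=P_s^{E_a^*}$ and $\zeta=3\eta$. We use only contexts of $a$ that agree with $s$, all of which are covered.

*Marginals.* For each $S$ with $|S|\le d$, search for a set $J\supseteq S$ with $|J\setminus S|\le kwd$ that passes the following test: the estimates $\hat P_{a,\sigma}|_S$ with $F_\sigma\supseteq J$ are pairwise within $2\eta$. By (1), the set $J^*=J_s^{E_a^*}(S)$ passes. Given any $J$ that passes, let $\tilde P_S$ be any one of its estimates. Some context includes $J\cup J^*$, and its estimate has error at most $\eta$. Hence $\|\tilde P_S-P|_S\|\le\zeta$.

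*Components.* Call a set $S$ with $2\le|S|\le d$ *tied* if $\|\tilde P_S-\tilde P_{S'}\otimes\tilde P_{S''}\|>3\zeta$ for every partition of $S$ into two nonempty sets $S',S''$. A set that meets two true blocks is not tied. So the connected components of the hypergraph of tied sets refine the true partition. Let $P'$ be the product of the marginals of $P$ on these components.

If $S$ is not tied, then $P|_S$ is within $6\zeta$ of some $P|_{S'}\otimes P|_{S''}$. Splitting repeatedly, we partition any $S$ of size at most $d$ into tied sets and singletons $S_i$ with

$$\Big\|P|_S-\bigotimes_iP|_{S_i}\Big\|\le6d\zeta .$$

Each $S_i$ lies in one component. Marginalize this bound to each component and take the product. This shows that $P'|_S$ is within $6d^2\zeta$ of $\bigotimes_iP|_{S_i}$, so $\|P|_S-P'|_S\|=O_r(\zeta)$. Both $P$ and $P'$ are products over the true blocks. Applying Lemma 4 to each block and summing gives $\|P-P'\|=O_r(n\zeta)$.

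*Outcomes.* Fix a component $B$. The marginal $P|_B$ has at most $r$ atoms. For $T\subseteq B$ with $|T|\le r$, a linear program finds a distribution on $\{0,1\}^T$ whose marginals of order at most $d$ are within $\zeta$ of the $\tilde P_S$. By Lemma 4, it estimates $P|_T$ within some $\zeta'=O_r(\zeta)$.

Grow a decision tree on $B$ as follows. At a node with partial assignment $y$, branch on a coordinate if both extensions of $y$ have estimated probability above $\zeta'$. Both extensions then have positive true probability. So the tree has at most $r$ leaves, and every estimate used involves at most $r$ coordinates.

At a leaf $y$, each remaining coordinate has a value that occurs together with $y$ with probability at most $2\zeta'$. Complete $y$ with the opposite values. A draw from $P|_B$ differs from the completion of its leaf with probability at most $2r|B|\zeta'$. Weight the completions using the estimate for the at most $r-1$ coordinates tested in the tree. The resulting distribution is within $(4r|B|+1)\zeta'$ of $P|_B$.

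The product $Q$ of these distributions over all components is within $O_r(n\zeta)$ of $P$. ■

## 5. Safety and Completeness

Let all true effects be $(k,w)$-effects, and let $M$ be the learned model. The requirement $m\ge4CN/\epsilon$ of Lemma 2 is met in the general case by

$$m\ \ge\ (2n)^{(w+1)c_k}\,\frac{|A|L^2}{\epsilon^3}\log\frac{2|A|}{\delta}, \tag{2}$$

where $c_k=k^{O(\log k)}$ depends only on $k$. In the flat case it is met by

$$m\ \ge\ c\;n^{(\lfloor\log_2r\rfloor+1)(1+2kw)+2}\,\frac{|A|L^2}{\epsilon^3}\log\frac{2n|A|}{\delta}, \tag{3}$$

where $c$ depends only on $r,k,w$. For $w=0$, the exponent in (3) is $\lfloor\log_2r\rfloor+3$, which is at most $2\log_2r+1$ for every $r\ge3$. Our constant factor is $2^{O(r^2)}$, however, whereas that of Deng and Juba is polynomial in $r$.

The next two theorems hold simultaneously, on the event of Lemma 2.

**Theorem 6 (Safety)** *Given $m$ demonstrations as in (2), or as in (3) for flat effects, the following holds with probability at least $1-\delta$. Every action that $M$ permits in a state is applicable there in $M^*$. For every start state and legal policy, the trajectory laws in $M$ and $M^*$ have total variation distance at most $\xi\,\mathbb E_M[\mathrm{length}]$. In particular, the distance is at most $\epsilon/4$ for policies of at most $L$ steps.*

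**Proof** Suppose $s$ violates a literal in the true precondition of $a$. No transition matches a context of $a$ that agrees with $s$ and includes this literal's fluent. Hence $M$ forbids $a$ in $s$.

The second claim follows by the usual simulation argument (Kearns and Singh, 2002). Run the policy in both models with the same internal randomness, coupling the transitions optimally while the histories agree. By Lemma 3 or Lemma 5, each such step separates the runs with probability at most $\xi$. The expected number of these steps is at most $\mathbb E_M[\mathrm{length}]$. ■

For completeness we charge the planner for possible model error, as in pessimistic model-based reinforcement learning (Yu et al., 2020).

**Theorem 7 (Approximate Completeness)** *Given the same number of demonstrations, the following holds with probability at least $1-\delta$. For a fresh problem, choose a legal policy that maximizes*

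$$\Pr\nolimits_M[\text{the goal is reached}]-\xi\,\mathbb E_M[\mathrm{length}].$$

*This policy reaches the goal in $M^*$ with probability at least $p-\epsilon$, over the problem and the execution.*

**Proof** For a fixed goal, let $\mathcal V(s)$ be the optimal value of the objective from $s$. The optimum is attained, since this is a finite decision process with a positive step cost and the option to stop. We have $0\le\mathcal V\le1$, and $\mathcal V=1$ at goal states. If $a$ is permitted in $s$, then

$$\mathcal V(s)\ \ge\ \mathbb E_M[\mathcal V(s')\mid s,a]-\xi\ \ge\ \mathbb E_{M^*}[\mathcal V(s')\mid s,a]-2\xi .$$

Follow a fresh demonstration $s_0,s_1,\dots$ until the time $\tau$ when it stops or is first about to take a forbidden action. By the inequality above, $\mathcal V(s_{t\wedge\tau})-2\xi(t\wedge\tau)$ is a supermartingale. Also $\mathbb E\tau\le L$. By Lemma 2, $s_\tau$ is a goal state with probability at least $p-\epsilon/2$. Letting $t\to\infty$ gives

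$$\mathbb E\,\mathcal V(s_0)\ \ge\ p-\epsilon/2-2\xi L=p-\epsilon .$$

By Theorem 6, an optimal policy from $s_0$ succeeds in $M^*$ with probability at least $\Pr_M[\text{goal}]-\xi\,\mathbb E_M[\mathrm{length}]=\mathcal V(s_0)$. ■

Deng and Juba's planner instead maximizes the probability of success within $L'=L/\epsilon$ steps. To support that planner, run our learner with $L'$ in place of $L$. Cut the demonstrator off after $L'$ steps or before its first forbidden action. By Markov's inequality and Lemma 2, this loses at most $3\epsilon/2$. Two applications of Theorem 6 lose a further $\epsilon/2$. So their planner needs a factor $L^2/\epsilon^5$ in place of their $L^3/\epsilon^6$. If $L$ bounds the length in the worst case, take $L'=L$; the factor is then $L^2/\epsilon^3$ in place of their $L^3/\epsilon^3$.

We next state what cannot be improved, with proofs in Appendix C. Call a learner *successful* on a class if its output is safe and approximately complete with probability at least $9/10$, for every domain in the class and every distribution of demonstrations of expected length at most $L$. The output may be any set of permitted state-action pairs together with any transition laws.

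**Theorem 8** *Let $\epsilon\le1/100$.*

*(a) For $L\ge3$ and $|A|\ge4$, a successful learner for $(1,1)$-effects needs $\Omega(|A|L^2/\epsilon^3)$ demonstrations, already with $n=O(\log^2(L/\epsilon)+\log|A|)$.*

*(b) For $k$ a power of two and $n>2k$, a successful learner for $(k,0)$-effects needs $\Omega\big(\binom{n-1}{2k}\big)$ demonstrations, already with $|A|=L=1$.*

On the domains of part (a), bound (2) is therefore tight up to polylogarithmic factors.

**Proposition 9** *Suppose a learner is successful on single blocks with three outcomes, runs in time polynomial in $n$ and $1/\epsilon$ when $|A|=L=1$, and outputs effects without conditions. Then $\mathrm{NP}=\mathrm{RP}$.*

Thus the oracle in Lemma 3 cannot be removed unless $\mathrm{NP}=\mathrm{RP}$, and Lemma 5 needs its dependence on the state. The proposition also applies to Algorithm 1 of Deng and Juba (2026), which is stated to merge local outcomes into one unconditional block in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, that algorithm cannot meet all its stated guarantees in general. None of our proofs uses it.

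## 6. Conclusions and Future Work

Safe learning from polynomially many demonstrations requires neither few outcomes nor independent fluents. It extends to all $(k,w)$-effects of any depth, with optimal dependence on the number of actions, the horizon and the accuracy.

Three questions remain open. The best exponent of $n$ lies between $\Omega(k)$ and $k^{O(\log k)}$, and our constants for nested effects are far from practical. We do not know whether state-dependent outputs allow polynomial time for all $(k,w)$-effects, as they do for flat ones. Finally, our argument does not cover effects in which independent branches can assert the same literal in one execution.

## Appendix A. Low-Order Marginals of Bounded-Read Formulas

A polynomial *splits along* $U\subseteq V$ if it equals $q\cdot q'$, where $q$ has nonnegative coefficients and involves only variables in $U$, and $q'$ involves only variables outside $U$.

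Let $v$ be a node of a $k$-formula $g$. Let $g^v$ be the product of the subformula at $v$ with all subformulas hanging off $\times$ gates on the path from the root to $v$. Let $g^{-v}$ be $g$ with the subformula at $v$ replaced by $0$. Both are $k$-formulas. Distributing along the path, as in Brent (1974), gives

$$g=g^v+g^{-v}.$$

Disjointness of scopes at $\times$ gates yields two facts.

- **(F1)** A variable of $\mathrm{sc}(v)$ occurs in $g^v$ only in the subtree of $v$.
- **(F2)** If $u$ is an ancestor of $v$, then $g^v$ splits along $\mathrm{sc}(u)\setminus\mathrm{sc}(v)$.

For (F2), the factors hanging off the path from $u$ to $v$ have their scopes in this set, while the factors hanging off above $u$ avoid $\mathrm{sc}(u)$.

The next lemma breaks a formula into at most three terms. Each term either has half the read on many variables, or splits along a set that has small measure under a prescribed measure $\lambda$.

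**Lemma 10** *Let $g$ be a $k$-formula and let $\lambda$ be a measure on $V$ of total mass at most $1$. Let $W$ be a set of more than $20R^2$ variables, each occurring at most $\rho$ times in $g$. Then $g$ is a sum of at most three $k$-formulas $g_j$, with associated sets $W_j\subseteq W$ of size at least $|W|/(40R^2)$, such that each pair $(g_j,W_j)$ is of one of two kinds:*

- Light: *every variable of $W_j$ occurs at most $\rho/2$ times in $g_j$.*
- Closed: *$g_j$ splits along a set $U\supseteq W_j$ that avoids the other sets $W_{j'}$ and has $\lambda(U)\le k/R$.*

*At most one pair is closed. If $\rho<1$, there is just one pair, and it is closed.*

**Proof** If $\rho<1$, no variable of $W$ occurs in $g$, so $g$ splits along any subset of $W$ with $q=1$. Divide $W$ into $R$ nearly equal parts, and take $U=W_1$ to be the part of least measure.

Now let $\rho\ge1$. If at least half the variables of $W$ occur at most $\rho/2$ times, they form one light pair with $g$. Otherwise put $b=|W|/(20R^2)>1$. More than $10R^2b$ variables of $W$ then occur more than $\rho/2$ times.

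For such a variable, the nodes whose subtrees contain more than $\rho/2$ of its occurrences form a path from the root. Call the last node of this path the variable's *home*. Let $H(v)$ be the set of variables whose home lies in the subtree of $v$. These are exactly the variables of $W$ with more than $\rho/2$ occurrences in that subtree.

*Case 1: some node $v$ is the home of at least $b$ variables.* Since $b>1$, this node is not a leaf. It is not a $\times$ gate either, because all occurrences of a variable below a $\times$ gate lie under one child. So $v$ is a $+$ gate with children $v_1,v_2$, and

$$g=g^{v_1}+g^{v_2}+g^{-v}.$$

A variable with home $v$ occurs at most $\rho/2$ times under each child, and fewer than $\rho/2$ times outside the subtree of $v$. By (F1), it does not occur in the factors above $v$. These variables therefore make all three terms light.

*Case 2: every node is the home of fewer than $b$ variables.* Call a pair $(u,v)$ *good* if $u$ is an ancestor of $v$, $|H(v)|\ge b$, and $|H(u)\setminus H(v)|\ge b$. We will find $R$ good pairs such that each variable lies in at most $k$ of their sets $\mathrm{sc}(u)\setminus\mathrm{sc}(v)$.

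Visit the nodes bottom-up. Whenever $H(u)$ contains at least $4b$ unclaimed variables, mark $u$ and let it claim them all. A marked node claims fewer than $4b+4b+b=9b$ variables, and fewer than $4b$ remain unclaimed at the end. So more than $(10R^2-4)/9\ge R^2$ nodes are marked. Under the ancestor order, they contain either a chain of $R+1$ nodes or an antichain of $R$ nodes.

- In a chain, consecutive nodes $u$ above $v$ form a good pair, because the variables claimed by $u$ lie outside $H(v)$. The sets $\mathrm{sc}(u)\setminus\mathrm{sc}(v)$ of these pairs are disjoint.
- In an antichain, take in the subtree of each member $u$ a lowest node $v$ with $|H(v)|\ge b$. Then $|H(v)|<3b$ and $|H(u)|\ge4b$, so $(u,v)$ is good. The subtrees of the members are disjoint, so a variable lies in at most $k$ of their scopes.

By averaging, some good pair $(u,v)$ has $\lambda(U)\le k/R$ for $U=\mathrm{sc}(u)\setminus\mathrm{sc}(v)$. Write $g=g^v+g^{-v}$. The pair $(g^{-v},H(v))$ is light.

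To treat $g^v$, let $Y=H(u)\setminus H(v)$, which is contained in $\mathrm{sc}(u)$. If at least half of $Y$ lies in $\mathrm{sc}(v)$, then $(g^v,Y\cap\mathrm{sc}(v))$ is light by (F1). Otherwise at least half of $Y$ lies in $U$. Then $(g^v,Y\cap U)$ is closed by (F2), since $U$ avoids $H(v)\subseteq\mathrm{sc}(v)$. All the chosen sets have size at least $b/2=|W|/(40R^2)$. ■

**Lemma 11** *Let $P$ and $Q$ be computed by $k$-formulas on $V$, where $|V|>d_k$. Then $P-Q=\sum_{j=1}^t\pm g_j$ with $t\le t_k$, and there are sets $B_j\subseteq U_j\subseteq V$ such that*

1. *$g_j$ splits along $U_j$;*
2. *$U_j\cap B_{j'}=\emptyset$ whenever $j\ne j'$; and*
3. *$|B_j|\ge|V|/d_k$.*

**Proof** We maintain a list of items, each a signed formula with a set of variables, whose formulas sum to $P-Q$. An *open* item also has a bound $\rho$ on how often each variable of its set occurs in its formula. A *closed* item has a set $U$ along which its formula splits, which contains its own set and avoids the set of every other item. We start with the open items $(P,V)$ and $(-Q,V)$, both with $\rho=k$.

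While there is an open item, apply Lemma 10 to it. Take $\lambda$ to be $1/t_k$ times the sum of the uniform distributions on the sets of the other items. Replace the item by the resulting pairs, with the same sign. Light pairs become open items with bound $\rho/2$. If a closed pair arises, it becomes a closed item, and we delete its set $U$ from the sets of all other items. Earlier closed items keep their property, since sets are only ever replaced by subsets.

After $h$ halvings we have $\rho<1$, and the next application produces a single closed item. Hence the process ends, the list never has more than $2\cdot3^h=t_k$ items, and each item results from at most $h+1$ applications of the lemma. In particular, $\lambda$ always has mass at most $1$.

A deletion removes at most a fraction $t_k\cdot k/R=1/(2t_k)$ of any set, and there are at most $t_k$ deletions. Along the ancestry of any item, the deletions together therefore retain a fraction at least $(1-1/(2t_k))^{t_k}\ge1/2$. So an item that results from $i$ applications has a set of size at least

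$$\frac{|V|}{2(40R^2)^i}.$$

For $i\le h$ this exceeds $40R^2$, so Lemma 10 was always applicable. For $i\le h+1$ it is at least $|V|/d_k$. The final list gives the $g_j$, $B_j$ and $U_j$. ■

**Proof of Theorem 1** Write $\Delta(S)=\|P|_S-Q|_S\|$. There is nothing to prove if $|V|=n\le d_k$. Otherwise take the decomposition of Lemma 11, and let $q_j$ be the factor of $g_j$ on $U_j$.

Let $\Pi_j$ redraw the coordinates in $B_j$ from $q_j$, conditioned on the coordinates in $U_j\setminus B_j$. On signed measures it acts by

$$(\Pi_j\mu)(x)=q_j\big(x_{B_j}\mid x_{U_j\setminus B_j}\big)\cdot\mu|_{V\setminus B_j}\big(x_{V\setminus B_j}\big).$$

When the conditioning event has zero mass under $q_j$, use any fixed distribution. These operators have three properties.

- $\Pi_jg_j=g_j$, because $g_j$ splits along $U_j$.
- $\|\Pi_j\mu\|=\|\mu|_{V\setminus B_j}\|\le\|\mu\|$.
- They commute, because $\Pi_j$ neither reads nor changes the coordinates in $B_{j'}$ for $j'\ne j$.

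Consequently $\prod_j(I-\Pi_j)$ annihilates every $g_j$, and hence annihilates $P-Q$. Expanding the product gives

$$P-Q=\sum_{\emptyset\ne J\subseteq[t]}(-1)^{|J|+1}\Big(\prod_{j\in J}\Pi_j\Big)(P-Q).$$

Each term has norm at most $\max_j\Delta(V\setminus B_j)$. Thus $\Delta(V)\le2^{t_k}\Delta(V')$ for some $V'\subseteq V$ with $|V'|\le(1-1/d_k)|V|$.

The marginals on $V'$ are again computed by $k$-formulas, so we can repeat. After at most $\lceil d_k\ln(n/d_k)\rceil\le d_k\ln n$ rounds, no more than $d_k$ variables remain. The accumulated factor is at most $2^{t_kd_k\ln n}\le n^{t_kd_k}$. ■

## Appendix B. Accuracy of the Empirical Estimates

**Proof of Lemma 2** Reveal the transitions in order, one demonstration after another. Fix a context $(a,\sigma)$ and a pattern $y\in\{0,1\}^{F_\sigma}$. Whether a transition matches is decided before its outcome is drawn. So if $X_i$ is the change vector of the $i$th matching transition, the quantities

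$$\mathbf 1\big[X_i|_{F_\sigma}=y\big]-P^{E_a^*}_{s_i}\big|_{F_\sigma}(y),\qquad i=1,\dots,N,$$

are martingale differences in $[-1,1]$. We pad with zeros if there are fewer than $N$ matches. By the Azuma–Hoeffding inequality, their sum exceeds $N\eta2^{-\ell}$ in absolute value with probability at most

$$2\exp(-N\eta^24^{-\ell}/2)\le\frac{\delta}{2^{\ell+1}C}.$$

A union bound over contexts and patterns gives item 1, except with probability $\delta/2$.

Call a context *common* if a demonstration contains a matching transition with probability at least $\epsilon/(2C)$. The number of demonstrations that match a given common context is binomial with mean at least $2N$. By the Chernoff bound, it is below $N$ with probability at most $e^{-N/4}\le\delta/(2C)$. So all common contexts are covered, except with probability $\delta/2$.

In that event, a demonstration takes a forbidden action only if it matches an uncommon context. This has probability at most $C\cdot\epsilon/(2C)=\epsilon/2$. ■

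## Appendix C. Lower Bounds

**Proof of Theorem 8(a)** We force the learner to permit a long loop through an action that is rarely demonstrated. Put $H=\lfloor L/3\rfloor$, $J=|A|-3$, $b=\lceil\log_2(H/\epsilon)\rceil$ and $\gamma=48\epsilon/H\le1/H$. Arrange $b^2$ indices in $b$ groups of size $b$. A *mask* $S$ contains one index from each group.

*The domain $M_0$.* Each index $i$ has two fluents, $f_i$ and $u_i$. There is also a fluent $g$, and further fluents encode a mode in $\{0,1,2\}$ and a selector $j\in[J]$. The actions are as follows.

| Action | Precondition | Effect |
|---|---|---|
| `roll` | mode 0 | enter mode 2; set each $f_i$ true independently with probability $1/2$ |
| `reset` | mode 2 | enter mode 0; for each $i$, set $f_i$ false when $u_i$; set $g$ true with probability $1/H$ |
| `switch` | mode 0 | enter mode 1 |
| $a_j$, $j\in[J]$ | mode 1, selector $j$ | the same as `roll` |

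Let $s_0(S,j)$ be the state with mode 0, selector $j$ and $g$ false, in which $u_i$ is true exactly on $S$ and $f_i$ is false exactly on $S$. Let $s_1(S,j)$ be the same state in mode 1. A demonstration draws $(S,j)$ uniformly and then independently takes one of three forms.

1. With probability $(1-10\epsilon)/2$, it starts at $s_0$ with goal $g$, and alternates `roll` and `reset`.
2. With probability $(1-10\epsilon)/2$, it starts at $s_0$ with goal "mode 1 and $\neg g$", and takes `switch`.
3. With probability $10\epsilon$, it starts at $s_1$ with goal "mode 2", and takes $a_j$.

Thus $p=1$, the expected length is at most $2H\le L$, and the first two forms each have probability at least $1/3$.

*What completeness forces.* Call $(S,j)$ *open* in a model if all of the following hold:

- `switch` is permitted in $s_0$;
- $a_j$ is permitted in $s_1$;
- `reset` is forbidden in at most a $1/H$ fraction of the $2^b$ states that `roll` can produce from $s_0$ in $M_0$.

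Consider a model that is safe and approximately complete for $M_0$. A problem of form 2 can be solved only by taking `switch` in $s_0$, so the first requirement fails for at most a $3\epsilon$ fraction of pairs. By form 3, the second fails for at most a $1/10$ fraction.

For the third, suppose `reset` is forbidden in a fraction $\varphi>1/H$ of the states. In a problem of form 1, each visit to mode 2 is a dead end with probability $\varphi$ and yields $g$ with probability at most $1/H$. So every legal policy fails with probability at least $1/2$. This can happen for at most a $6\epsilon$ fraction of pairs. In total, at least $4/5$ of the pairs are open.

By averaging, there is a fixed pair $(S,j)$ for which the event

$$G=\{\text{the output is safe for $M_0$, and $(S,j)$ is open in it}\}$$

has probability at least $0.72$ on data from $M_0$.

*The alternative $M_1$.* Change only $a_j$, so that with probability $\gamma$ it skips all the coins for $i\in S$. This is still a $(1,1)$-effect. For an output in $G$, consider the legal policy that starts at $s_0(S,j)$ and repeats `switch`, $a_j$, `reset` for $H$ rounds, stopping if its next action is forbidden. Let $Z$ be the event that some use of $a_j$ leaves $f_i$ false for all $i\in S$.

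In $M_0$ we have $\Pr[Z]\le H2^{-b}\le\epsilon$. In $M_1$, a round that starts at $s_0$ returns there without a skip with probability at least $1-3/H$. So for each $0\le t\le H/6$, the first skip occurs in round $t+1$ with probability at least $\gamma/2$. Hence $\Pr[Z]\ge\gamma H/12=4\epsilon$.

No model is within $\epsilon$ of both values. An output in $G$ is thus unsafe for $M_1$, and $G$ has probability at most $0.1$ on data from $M_1$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the data is $\Omega(1)$.

*The information in one demonstration.* The two laws differ only on form 3 with selector $j$, which has probability $10\epsilon/J$. Given the mask $S'$, the $\chi^2$-divergence of the transition in $M_1$ from that in $M_0$ is $\gamma^2(2^{|S\cap S'|}-1)$. Moreover, $\mathbb E\,2^{|S\cap S'|}=(1+1/b)^b<3$. The Kullback–Leibler divergence for $m$ demonstrations is therefore at most $20m\epsilon\gamma^2/J$. It follows that

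$$m=\Omega\Big(\frac{J}{\epsilon\gamma^2}\Big)=\Omega\Big(\frac{|A|L^2}{\epsilon^3}\Big).\qquad■$$

**Proof of Theorem 8(b)** As in Mordoch et al. (2024), we hide a change behind one unobserved combination of fluents. In $M_0$, the only action has no precondition. It sets the goal fluent $g$, and sets each of the other $n-1$ fluents true independently with probability $1/2$. In the start state, the false fluents are $g$ and a uniformly random set of $2k$ others. The demonstrator takes the action once.

For a set $S$ of size $2k$, let $M_S$ replace the coins on $S$ by a uniformly random subset of $S$ of even size. This is a $(k,0)$-effect, by the standard recursive formula for parity. On two fluents, a uniform subset of either prescribed parity uses each literal once. To double the number of fluents, choose the parity of the first half by a fair coin and treat the two halves independently. This doubles the number of occurrences.

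Every proper marginal of the even-parity distribution is uniform. So $M_0$ and $M_S$ agree on every start state except the one for $S$, where their transitions are at total variation distance $1/2$.

By completeness and averaging, there is an $S$ such that, with probability at least $0.89$ on data from $M_0$, the output is safe for $M_0$ and permits the action in the start state for $S$. Such an output is unsafe for $M_S$, so it has probability at most $0.1$ on data from $M_S$. The two laws of the data are within $m/\binom{n-1}{2k}$ in total variation, which proves the bound. ■

**Proof of Proposition 9** We use the classical reduction from 3-coloring to independent set. Given a graph $G$, form $G'$ on $V(G)\times\mathbb Z_3$ as follows. The three copies of each vertex form a triangle, and $(x,c)$ is adjacent to $(y,c)$ whenever $xy$ is an edge of $G$. Let $e\ge3|V(G)|$ be the number of edges of $G'$, and put $\epsilon=1/(10e)$.

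Suppose $G$ has a proper 3-coloring $\chi$. Then $(x,c)\mapsto\chi(x)+c$ properly colors $G'$. Use one fluent for each vertex of $G'$, and a goal fluent $g$. The only action has no precondition, and it sets $g$ and all vertices of a uniformly random color. In the start state, the false fluents are $g$ and the two ends of a uniformly random edge of $G'$. The demonstrator takes the action once.

The transition sets one end of the edge, the other end, or neither, each with probability $1/3$. We can therefore generate demonstrations without knowing $\chi$.

Since $\epsilon<1/e$, an approximately complete output permits the action in every start state. Sample one execution of the learned unconditional effect, and let $Y$ be the set of vertices it makes true. By safety, $Y$ contains both ends of a given edge with probability at most $\epsilon$, and contains a given vertex with probability at least $1/3-\epsilon$. By inclusion–exclusion, it misses a given triangle with probability at most $6\epsilon$.

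So with probability at least $1-\epsilon e-6\epsilon|V(G)|\ge0.7$, the set $Y$ is independent and meets the triangle of every vertex. Such a set specifies a proper 3-coloring of $G$.

On an arbitrary graph, we run this procedure within the learner's time bound and accept only if it produces a proper coloring. This places 3-colorability in RP. ■
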